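\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathscr{N}}

\begin{document}
\title{A Short Proof of Polynomial Complexity for the Interior Point-Proximal Method of Multipliers in Semi-Definite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the polynomial complexity of the inexact Interior Point-Proximal Method of Multipliers (IP-PMM) for linear Semi-Definite Programming (SDP), proposed by Pougkakiotis and Gondzio [J. Optim. Theory Appl., 192, 97--129 (2022)]. The algorithm is unchanged and no assumption is added, while the iteration bound improves from $O(n^4\log\frac1\varepsilon)$ to $O(n^2\log\frac1\varepsilon)$. The proof uses the fact that the infeasibility and the regularization are both proportional to the barrier parameter. As a result, one elementary inequality bounds the iterates as well as the Newton directions. The same argument gives a polynomial bound for rank-deficient constraints, a case left open in the original work.
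\end{abstract}

\section{Introduction}

Interior Point Methods (IPMs) solve Semi-Definite Programming (SDP) problems to a prescribed accuracy in polynomially many iterations \cite{NN}, at the price of increasingly ill-conditioned linear systems. One remedy is to regularize these systems through the Proximal Method of Multipliers (PMM) of Rockafellar \cite{Rock}, as was done for SDP in \cite{DGO}. Pougkakiotis and Gondzio set the regularization parameter equal to the barrier parameter $\mu$, and called the resulting scheme IP-PMM. They gave an $O(n^4\log\frac1\varepsilon)$ iteration bound, first for convex quadratic programming \cite{PGqp}, and then for SDP with inexact Newton directions \cite[Theorem 4.12]{PG}. Chu, Santos and Udell \cite{CSU} adapted the latter analysis to inexact quadratic programming, with the same bound.

All complexity proofs for IP-PMM that we know of follow the same plan. They introduce the solutions of two auxiliary non-linear systems, bound them using the non-expansiveness of proximal operators, and use them to shift the Newton direction until it satisfies homogeneous equations. In \cite{PG} this takes ten lemmas, and relies on estimates for Kronecker-product scalings from \cite{Zhang,ZT}.

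In this paper we show that no shift is needed. The regularization contributes a term $\mu\|(\Delta X,\Delta y)\|^2$ to $\langle\Delta X,\Delta Z\rangle$. The corresponding term appears in the proof of \cite[Lemma 4.8]{PG}, where only its sign is kept. However, the right-hand side of the feasibility equations is itself of order $\mu$, so this term absorbs it directly. The auxiliary systems, the proximal operators and the Kronecker products all drop out. Four lemmas of elementary linear algebra remain, and they yield the bound $O(n^2\log\frac1\varepsilon)$.

We import no results, but several ingredients are known. Lemma \ref{lem:est} is the classical trace argument for infeasible IPMs (see \cite[Chapter 6]{Wright} and \cite{Zhang}), with the semi-norm of Mizuno and Jarre \cite{MJ} used as in \cite[Lemmas 4.3, 4.4]{PG}. Lemma \ref{lem:step} is the usual second-order expansion, as in \cite[Lemmas 4.9, 4.10]{PG}, and includes a similarity argument from \cite{Mont,Zhang}. Strong monotonicity is a standard tool for proximal methods \cite{Rock}, and regularization proportional to $\mu$ appears in \cite{CC}. Closest in spirit is the work of Cummins, Santamaria and O'Donoghue \cite{CSO}, who use $\mu$-strong monotonicity to bound the distance to the central path of a homogeneous embedding.

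Section \ref{sec:prelim} fixes the notation and derives the basic inequality, and Section \ref{sec:alg} states the algorithm. The complexity theorem is proved in Section \ref{sec:conv}. Section \ref{sec:rank}, which that proof does not need, treats rank-deficient problems, and Section \ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{The Primal-Dual Pair}

Let $\cS^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Z\rangle=\Tr(XZ)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the Euclidean norm of a vector or tuple, and put $\sym N\coloneqq\frac12(N+N^\top)$. Given $C\in\cS^n$, $b\in\mathbb{R}^m$ and a linear map $\cA\colon\cS^n\to\mathbb{R}^m$, consider
\begin{align}
&\min_{X}\ \langle C,X\rangle,\quad\text{s.t. }\ \cA X=b,\ X\succeq0,\tag{P}\label{P}\\
&\max_{y,Z}\ b^\top y,\quad\text{s.t. }\ \cA^*y+Z=C,\ Z\succeq0.\tag{D}\label{D}
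\end{align}
Until Section \ref{sec:rank}, $\cA$ is onto. For a triple $w=(X,y,Z)\in\cS^n\times\mathbb{R}^m\times\cS^n$ we write
\[
u\coloneqq(X,y),\qquad \mu(w)\coloneqq\langle X,Z\rangle/n .
\]
Decorations carry over, so that $\Delta u=(\Delta X,\Delta y)$ and $\mu_k=\mu(w_k)$.

\subsection{The Residual and a Basic Inequality}

Define the residual and its linear part by
\[
R(w)\coloneqq(C-\cA^*y-Z,\ \cA X-b),\qquad Lw\coloneqq(-\cA^*y-Z,\ \cA X).
\]
A \emph{solution} of \eqref{P}--\eqref{D} is a triple $w^*$ with $R(w^*)=0$, $X^*,Z^*\succeq0$ and $\langle X^*,Z^*\rangle=0$. For such a triple, $R(w)=L(w-w^*)$.

In the inner product of $Lw$ and $u$ the terms containing $\cA$ cancel, so that every triple satisfies
\begin{equation}\label{skew}
\langle Lw,u\rangle=-\langle X,Z\rangle .
\end{equation}
Expanding $\|u+Lw/\mu\|^2$ and dropping $\|Lw/\mu\|^2$, we obtain, for every triple $w$ and every number $\mu>0$,
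\begin{equation}\label{basic}
\|u\|^2\le\Big\|u+\frac{Lw}{\mu}\Big\|^2+\frac{2\langle X,Z\rangle}{\mu}.
\end{equation}

\section{The Interior Point-Proximal Method of Multipliers}\label{sec:alg}

We restate the method of \cite[Section 3]{PG} in this notation. Its parameters are $\rho,K_N>0$, $\gamma_{\cS},\gamma_\mu\in(0,1)$ and $0<\sigma_{\min}\le\sigma_{\max}\le\frac12$. Alongside the iterate $w_k$, it keeps a proximal estimate $\zeta_k\in\cS^n\times\mathbb{R}^m$.

\paragraph{Starting Point.}
Take $w_0=(\rho I,y_0,\rho I)$, where $\|y_0\|\le K_0\sqrt n$ for a constant $K_0$ (e.g.\ $y_0=0$). Then $\mu_0=\rho^2$. Set $\zeta_0=u_0$ and $r_0\coloneqq R(w_0)/\mu_0$.

\paragraph{Neighbourhood.}
Residuals are measured in the Euclidean norm and in a semi-norm. We combine the two into a single norm:
\[
\|r\|_{\cS}\coloneqq\min_w\{\|(X,Z)\|:Lw=r\},\qquad
\|r\|_{\cN}\coloneqq\mu_0\max\Big\{\frac{\|r\|}{K_N},\ \frac{\|r\|_{\cS}}{\gamma_{\cS}\rho}\Big\}.
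\]
With $\mu=\mu(w)$, the regularized residual and the neighbourhood are
\begin{gather}
G(w,\zeta)\coloneqq R(w)+\mu\,(u-\zeta-r_0),\label{G}\\
\cN(\zeta)\coloneqq\big\{w:\ X,Z\succ0,\ \ \|Z^{\frac12}XZ^{\frac12}-\mu I\|\le\gamma_\mu\mu,\ \ \|G(w,\zeta)\|_{\cN}\le\mu\big\}.\label{nbhd}
\end{gather}

\paragraph{Newton System.}
Given $w\in\cN(\zeta)$, $\mu=\mu(w)$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$, an inexact Newton direction is a triple $\Delta w$ such that
\begin{gather}
L\Delta w+\mu\Delta u=-R(w)-\sigma\mu\,(u-\zeta-r_0)+e,\qquad\|e\|_{\cN}\le\tfrac14\sigma_{\min}\mu,\label{N1}\\
\sym\big(Z^{\frac12}(\Delta X\,Z+X\Delta Z)Z^{-\frac12}\big)=\sigma\mu I-Z^{\frac12}XZ^{\frac12}.\label{N2}
\end{gather}
Put $w(\alpha)\coloneqq w+\alpha\Delta w$. We call $\alpha\in(0,1]$ \emph{admissible} if
\[
w(\alpha)\in\cN(\zeta)\qquad\text{and}\qquad\mu(w(\alpha))\le(1-0.01\alpha)\mu .
\]

\medskip\hrule\smallskip
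\noindent\textbf{Algorithm IP--PMM.} For $k=0,1,2,\dots$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Stop if $\mu_k$ and the norms of both blocks of $R(w_k)$ are below a given tolerance.
\item Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and a direction $\Delta w_k$ satisfying \eqref{N1}--\eqref{N2} at $(w_k,\zeta_k)$.
\item Set $w_{k+1}=w_k+\alpha_k\Delta w_k$, where $\alpha_k$ is the largest admissible step-length.
\item If $w_{k+1}\in\cN(u_{k+1})$, set $\zeta_{k+1}=u_{k+1}$ (an \emph{update}). Otherwise set $\zeta_{k+1}=\zeta_k$.
\end{enumerate}
\hrule\medskip

Since $G(w_0,u_0)=0$, we have $w_0\in\cN(u_0)$. By construction, $w_k\in\cN(\zeta_k)$ and $\mu_k\le\mu_0$ for all $k$. Lemmas \ref{lem:dir} and \ref{lem:step} show that directions and admissible step-lengths exist. By continuity, the supremum of the latter is admissible unless $\mu$ vanishes there. In that event it gives an exact solution, and we stop.

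In the symbols of \cite{PG}, we have $\zeta_k=(\Xi_k,\lambda_k)$, $R(w_0)=(-\bar C,\bar b)$, $G(w_k,\zeta_k)=\frac{\mu_k}{\mu_0}(-\tilde C_k,\tilde b_k)$ and $e=(-\mathsf{E}_{d,k},\epsilon_{p,k})$. The sign of a block does not affect $\|\cdot\|_{\cS}$, because the two blocks of $Lw$ involve disjoint variables. The scaling matrix is $Z^{1/2}$, as in the Newton system (3.8) and Lemma 4.9 of \cite{PG}.

\section{Convergence Analysis}\label{sec:conv}

The analysis requires two assumptions.

\begin{assumption}\label{A1}
The pair \eqref{P}--\eqref{D} has a solution $w^*$ with $\|w^*\|\le K_*\sqrt n$.
\end{assumption}

\begin{assumption}\label{A2}
There are $K_{A,1},K_{A,2}>0$ such that $K_{A,1}\|y\|\le\|\cA^*y\|\le K_{A,2}\|y\|$ for all $y\in\mathbb{R}^m$.
\end{assumption}

Constants, including those hidden in $O(\cdot)$, depend only on $K_*$, $K_{A,1}$, $K_{A,2}$, $K_0$ and the parameters of the method. They do not depend on $n$, $m$ or $k$.

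\begin{remark}
Both assumptions follow from those of \cite{PG}, which also include strict feasibility and bounds on $b$ and $C$. The conventions on the starting point are the same as in that paper: the proofs of its Lemmas 4.2 and 4.3 treat $\rho$ as a constant and take $\|y_0\|=O(\sqrt n)$.
\end{remark}

We shall freely use the estimates
\begin{equation}\label{equiv}
\|r_0\|=O(\sqrt n),\qquad\|r\|=O(\|r\|_{\cN}),\qquad\|r\|_{\cN}=O(\|r\|).
\end{equation}
The first holds because $\mu_0r_0=L(w_0-w^*)$, and the second by definition. For the third, given $r=(r_d,r_p)$, take $X=\cA^*(\cA\cA^*)^{-1}r_p$, $y=0$ and $Z=-r_d$ in the definition of $\|r\|_{\cS}$.

We bound, in turn, the proximal estimates, the iterates, the Newton direction and the step-length. The first of these bounds comes from the observation that the proximal term $u-\zeta$ vanishes at an update, so that the argument for non-regularized IPMs applies there.

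\begin{lemma}\label{lem:est}
Given Assumptions \ref{A1} and \ref{A2}, $\|\zeta_k\|=O(n)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We have $\zeta_k=u$ for some iterate $w\in\cN(u)$. Let $t=\mu(w)/\mu_0\in(0,1]$. By \eqref{nbhd},
\[
\|R(w)-tR(w_0)\|\le tK_N,\qquad\|R(w)-tR(w_0)\|_{\cS}\le t\gamma_{\cS}\rho .
\]
The second bound means that $R(w)=tR(\bar w)$ for some $\bar w$ with $\|(\bar X-\rho I,\bar Z-\rho I)\|\le\gamma_{\cS}\rho$. In particular, the eigenvalues of $\bar X$ and $\bar Z$ lie in $[(1-\gamma_{\cS})\rho,2\rho]$.

The triple $w'=(1-t)w^*+t\bar w$ has the same residual as $w$. Thus $L(w-w')=0$, and \eqref{skew} gives $\langle X-X',Z-Z'\rangle=0$. As $X',Z'\succeq t(1-\gamma_{\cS})\rho I$ and $\langle X^*,Z^*\rangle=0$, we get
\begin{align*}
t(1-\gamma_{\cS})\rho\Tr(X+Z)&\le\langle X,Z'\rangle+\langle X',Z\rangle=\langle X,Z\rangle+\langle X',Z'\rangle\\
&=tn\mu_0+t(1-t)\big(\langle X^*,\bar Z\rangle+\langle\bar X,Z^*\rangle\big)+t^2\langle\bar X,\bar Z\rangle=O(tn).
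\end{align*}
Hence $\|X\|+\|Z\|\le\Tr(X+Z)=O(n)$. Finally, $\|R(w)\|=O(\sqrt n)$, and the first block of $R(w)$ is $\cA^*(y^*-y)+Z^*-Z$. Assumption \ref{A2} then gives $\|y\|=O(n)$.
\end{proof}

For the next three lemmas, fix any $\zeta$ and any $w\in\cN(\zeta)$, and abbreviate
\[
\mu=\mu(w),\qquad G=G(w,\zeta),\qquad v=u-\zeta-r_0,\qquad\theta=\sqrt n+\|u-\zeta\|.
\]
Thus $R(w)=G-\mu v$, with $\|G\|=O(\mu)$ and $\|v\|=O(\theta)$.

\begin{lemma}\label{lem:it}
Given Assumptions \ref{A1} and \ref{A2}, both $\|u\|$ and $\theta$ are $O(\sqrt n+\|\zeta\|)$.
\end{lemma}

\begin{proof}
Apply \eqref{basic} to $w-w^*$. Since $L(w-w^*)=G-\mu v$ and $\langle X-X^*,Z-Z^*\rangle\le\langle X,Z\rangle=n\mu$,
\[
\|u-u^*\|^2\le\|\zeta-u^*+r_0+G/\mu\|^2+2n=O(n+\|\zeta\|^2).\qedhere
\]
\end{proof}

We now apply the same inequality to the Newton direction. Define the symmetric matrices
\[
V=\tfrac1\mu Z^{\frac12}XZ^{\frac12},\qquad D_X=\tfrac1\mu Z^{\frac12}\Delta X\,Z^{\frac12},\qquad D_Z=Z^{-\frac12}\Delta Z\,Z^{-\frac12}.
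\]
Then $\langle D_X,D_Z\rangle=\langle\Delta X,\Delta Z\rangle/\mu$ and $\Tr V=n$. Moreover $\|V-I\|\le\gamma_\mu$, so $(1-\gamma_\mu)I\preceq V\preceq2I$. After division by $\mu$, equations \eqref{N1}--\eqref{N2} become
\begin{align}
\Delta u+L\Delta w/\mu&=f,& f&\coloneqq(1-\sigma)v+(e-G)/\mu,\label{S1}\\
D_X+\sym(VD_Z)&=B,& B&\coloneqq\sigma I-V.\label{S2}
\end{align}

\begin{lemma}\label{lem:dir}
Given Assumptions \ref{A1} and \ref{A2}, system \eqref{N1}--\eqref{N2} has a unique solution for each permitted error $e$, and $\|\Delta u\|+\|D_X\|+\|D_Z\|=O(\theta)$.
\end{lemma}

\begin{proof}
Apply \eqref{basic} to $\Delta w$, and eliminate $D_X$ by \eqref{S2}:
\[
\|\Delta u\|^2\le\|f\|^2+2\langle D_X,D_Z\rangle=\|f\|^2+2\langle B,D_Z\rangle-2\Tr(D_ZVD_Z).
\]
Here $\Tr(D_ZVD_Z)\ge(1-\gamma_\mu)\|D_Z\|^2$ and $2\langle B,D_Z\rangle\le(1-\gamma_\mu)\|D_Z\|^2+\|B\|^2/(1-\gamma_\mu)$. Together with \eqref{S2}, this gives
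\[
\|\Delta u\|^2+(1-\gamma_\mu)\|D_Z\|^2\le\|f\|^2+\frac{\|B\|^2}{1-\gamma_\mu},\qquad\|D_X\|\le\|B\|+2\|D_Z\|.
\]
These inequalities hold for arbitrary right-hand sides $(f,B)$, so the square linear system \eqref{S1}--\eqref{S2} is non-singular. The bound follows from $\|f\|=O(\theta)$ and $\|B\|\le2\sqrt n$.
\end{proof}

It remains to turn this into a lower bound on the step-length.

\begin{lemma}\label{lem:step}
Given Assumptions \ref{A1} and \ref{A2}, there is a constant $c\in(0,1]$ such that every $\alpha$ with $0<\alpha\le c/(\theta^2+\theta^3/n)$ is admissible.
\end{lemma}

\begin{proof}
Take such an $\alpha$. We choose $c$ at the end, and the hidden constants below do not depend on it. The matrices $X(\alpha)$ and $Z(\alpha)$ are congruent to $V+\alpha D_X$ and $I+\alpha D_Z$. By Lemma \ref{lem:dir}, $\|\alpha D_X\|+\|\alpha D_Z\|=O(c)$, so both are positive definite when $c$ is small.

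\emph{Duality measure.} Let $M=(V+\alpha D_X)(I+\alpha D_Z)=\frac1\mu Z^{\frac12}X(\alpha)Z(\alpha)Z^{-\frac12}$. By \eqref{S2},
\[
\sym M=(1-\alpha)V+\alpha\sigma I+\alpha^2\sym(D_XD_Z).
\]
Put $\delta=\langle D_X,D_Z\rangle/n$, so that $|\delta|=O(\theta^2/n)$. Taking traces,
\begin{equation}\label{E1}
\tau\coloneqq\mu(w(\alpha))/\mu=1-\alpha+\alpha\sigma+\alpha^2\delta=1-\alpha+\alpha\sigma+O(c\alpha).
\end{equation}

\emph{Centrality.} The symmetric matrix $W=\frac1\mu Z(\alpha)^{\frac12}X(\alpha)Z(\alpha)^{\frac12}-\tau I$ is similar to $N=M-\tau I$. Hence
\[
\|W\|^2=\Tr(N^2)=\|\sym N\|^2-\|N-\sym N\|^2\le\|\sym N\|^2 .
\]
Now $\sym N=(1-\alpha)(V-I)+\alpha^2(\sym(D_XD_Z)-\delta I)$, and the last term has norm $O(\alpha^2\theta^2)$. Therefore
\begin{equation}\label{E2}
\|W\|/\gamma_\mu\le1-\alpha+O(c\alpha).
\end{equation}

\emph{Residual.} Substituting $L\Delta w$ from \eqref{S1} and $\tau$ from \eqref{E1},
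\begin{align*}
G(w(\alpha),\zeta)&=G-\mu v+\alpha L\Delta w+\tau\mu\,(v+\alpha\Delta u)\\
&=(1-\alpha)G+\alpha e+\mu\big(\alpha^2\delta v+\alpha(\tau-1)\Delta u\big).
\end{align*}
Since $|\tau-1|=O(\alpha)$, the last bracket has norm $O(\alpha^2\theta^3/n+\alpha^2\theta)=O(c\alpha)$. By \eqref{nbhd}, \eqref{N1} and \eqref{equiv},
\begin{equation}\label{E3}
\|G(w(\alpha),\zeta)\|_{\cN}/\mu\le1-\alpha+\tfrac14\alpha\sigma+O(c\alpha).
\end{equation}

Choose $c$ so small that, in addition, each $O(c\alpha)$ term in \eqref{E1}--\eqref{E3} is at most $\frac14\alpha\sigma_{\min}$ in absolute value. The right-hand sides of \eqref{E2} and \eqref{E3} are then at most $1-\alpha+\frac12\alpha\sigma\le\tau$, which says that $w(\alpha)\in\cN(\zeta)$. Also $\tau\le1-\alpha+\frac54\alpha\sigma\le1-0.01\alpha$, because $\sigma\le\frac12$.
\end{proof}

The following three theorems contain Theorems 4.11--4.13 of \cite{PG}.

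\begin{theorem}\label{thm:rate}
Given Assumptions \ref{A1} and \ref{A2}, there is a constant $\kappa>0$ such that the iterates of Algorithm IP--PMM satisfy
\[
\mu_{k+1}\le\Big(1-\frac{\kappa}{n^2}\Big)\mu_k,\qquad\|G(w_k,\zeta_k)\|\le K_N\frac{\mu_k}{\mu_0},\qquad\|R(w_k)\|=O(n\mu_k).
\]
In particular, $\mu_k$ tends to zero Q-linearly, and both residuals tend to zero R-linearly.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:est} and \ref{lem:it} give $\theta_k=O(n)$, so $1/\alpha_k=O(n^2)$ by Lemma \ref{lem:step}. The three claims now follow from $\mu_{k+1}\le(1-0.01\alpha_k)\mu_k$, from \eqref{nbhd}, and from $R(w)=G-\mu v$, respectively.
\end{proof}

\begin{theorem}[Polynomial complexity]\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\varepsilon\in(0,1)$, and suppose that $\mu_0\le K/\varepsilon^\omega$ for positive constants $K$ and $\omega$. Then the iterates of Algorithm IP--PMM satisfy $\mu_k\le\varepsilon$ for all $k\ge k_0$, where
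\[
k_0=\Big\lceil\frac{n^2}{\kappa}\Big(|\log K|+(1+\omega)\log\frac1\varepsilon\Big)\Big\rceil .
\]
Thus $k_0=O(n^2\log\frac1\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$ and $m$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:rate}, $\mu_k\le K\varepsilon^{-\omega}\exp(-\kappa k/n^2)$, which is at most $\varepsilon$ for $k\ge k_0$.
\end{proof}

\begin{theorem}\label{thm:limit}
Given Assumptions \ref{A1} and \ref{A2}, the sequence $\{w_k\}$ generated without the stopping test is bounded, and each of its limit points solves \eqref{P}--\eqref{D}.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:est} and \ref{lem:it} bound $u_k$, and the first block of $R(w_k)$ then bounds $Z_k$. By Theorem \ref{thm:rate}, a limit point satisfies $R(w)=0$, $\langle X,Z\rangle=0$ and $X,Z\succeq0$.
\end{proof}

\begin{remark}
Lemma 4.2 of \cite{PG} states the stronger bound $\|\zeta_k\|=O(\sqrt n)$. Its inductive step shows that $\|\zeta_{k+1}\|\le\|\zeta_k\|+2K_N/\mu_0$, which does not by itself give a bound uniform in $k$. We neither use nor claim that statement. Whenever it does hold, for instance if updates are switched off, Lemmas \ref{lem:it} and \ref{lem:step} give $O(n\log\frac1\varepsilon)$ iterations.
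\end{remark}

\section{Polynomial Complexity without the Rank Assumption}\label{sec:rank}

We now let $\cA$ have arbitrary rank. The semi-norm need not be finite in this case, so, as in \cite[Section 5]{PG}, we omit the tests involving it. This amounts to running the algorithm with $\|r\|_{\cN}\coloneqq\mu_0\|r\|/K_N$. The closing remark of that section leaves polynomial complexity open for such problems.

Lemmas \ref{lem:it}--\ref{lem:step} remain valid, since they use $K_{A,1}$ only through the last estimate in \eqref{equiv}, which is now trivial. In place of Lemma \ref{lem:est}, we count the updates.

\begin{theorem}
Let Assumption \ref{A1} hold, and let $\|\cA^*y\|\le K_{A,2}\|y\|$ for all $y$. Given $\varepsilon\in(0,\mu_0)$, put $\ell=1+\log(\mu_0/\varepsilon)$. Unless it stops earlier, the algorithm without the semi-norm tests reaches, within $O(n^2\ell^4)$ iterations, an iterate $w$ with $\mu(w)\le\varepsilon$ and $\|R(w)\|=O(n\ell\varepsilon)$.
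\end{theorem}

\begin{proof}
Let $k$ be any index with $\mu_k>\varepsilon$. Since $\mu_{j+1}\le\exp(-0.01\alpha_j)\mu_j$,
\begin{equation}\label{sum}
\sum_{j<k}\alpha_j\le100\,\ell .
\end{equation}
Suppose that $\zeta_j$ results from an update. Then $w_j\in\cN(\zeta_{j-1})\cap\cN(\zeta_j)$, and so
\[
\|\zeta_j-\zeta_{j-1}\|=\|G(w_j,\zeta_{j-1})-G(w_j,\zeta_j)\|/\mu_j\le2K_N/\mu_0 .
\]
Moreover $\theta_j=\sqrt n$, so $\alpha_j\ge c/(2n)$ by Lemma \ref{lem:step}. By \eqref{sum}, there are $O(n\ell)$ such indices $j\le k+1$. Hence $\|\zeta_j\|=O(n\ell)$ for all $j\le k+1$, and $\theta_j=O(n\ell)$ by Lemma \ref{lem:it}.

Lemma \ref{lem:step} now gives $1/\alpha_j=O(n^2\ell^3)$ for all $j<k$, and \eqref{sum} yields $k=O(n^2\ell^4)$. For the last $k$ with $\mu_k>\varepsilon$, we have $\mu_{k+1}\le\varepsilon$ and $\|R(w_{k+1})\|=O(\theta_{k+1}\mu_{k+1})=O(n\ell\varepsilon)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

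We proved that the inexact IP-PMM of Pougkakiotis and Gondzio needs $O(n^2\log\frac1\varepsilon)$ iterations, using only a trace bound at the updates, two applications of inequality \eqref{basic}, and a second-order expansion. Full rank is essential only in bounding the proximal estimates, and dropping it costs a factor $O(\log^3\frac1\varepsilon)$ in our bound. We do not know whether the estimates can actually grow to order $n$, or whether the extra logarithmic factors are necessary.

\end{document}
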